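\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\prob}{\mathbb P}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\F}{\mathbb F}
\newcommand{\Hol}{\mathcal H}
\newcommand{\K}{\mathcal K}
\newcommand{\Gen}{\mathcal S}
\newcommand{\ed}{\mathrm e}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\cy}{cy}
\DeclareMathOperator{\Det}{Det}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title[Sums and polynomials of invariant random permutations]{Characteristic polynomial of sums and polynomials of conjugation invariant random permutations}
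\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a fixed number $d$ of independent random permutation matrices with conjugation invariant laws, and assume that the characteristic polynomial of each one converges in law in the unit disk. We prove that the normalized characteristic polynomial of any fixed noncommutative polynomial in these matrices and their inverses, with matrix coefficients, then converges in law to an explicit random analytic function. The convergence holds on the region corresponding to the unbounded component of the resolvent set of the limit operator on the free group. For generalized Ewens permutations, the assumption holds with a non-constant limit if and only if the ratio of consecutive partition functions has a finite positive limit, and all moments then converge. Under this condition we obtain the limit for a sum of $d$ generalized Ewens matrices on the disk of radius $d^{-1/2}$, a case left open by Coste, Lambert and Zhu and by Fran\c cois. The proof rests on a cancellation in the expected determinant of a non-backtracking matrix.
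\end{abstract}

\maketitle

\section{Introduction}

Away from the limiting spectrum, the characteristic polynomial of a large random matrix $A_n$ often converges to a random analytic function, whose zeros locate the outliers. Bordenave, Chafa\"i and Garc\'ia-Zelada \cite{BCG} proved such a convergence for $\det(1-zA_n)$ when $A_n$ has i.i.d.\ centered entries, and found the exponential of a Gaussian series. For sparse Bernoulli matrices, Coste \cite{Coste} found a Poisson series instead. Coste, Lambert and Zhu \cite{CLZ} obtained the same limit for a sum of $d$ independent uniform permutation matrices, on the disk $|z|<d^{-1/2}$, and asked about Ewens permutations.

Fran\c cois \cite{Francois} answered this question for $d=1$. He treated generalized Ewens permutations whose weights have a generating series with a logarithmic singularity and an analytic continuation to a $\Delta$-domain. He also pointed out the obstacle for $d\geqslant2$. The tightness proof of \cite{CLZ} permutes rows and columns independently, which requires the uniform law, and the generating function identities used in \cite{Francois} have no known analog for several permutations.

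We remove this obstacle. For independent conjugation invariant permutations, we show that convergence for each permutation separately implies convergence for their sum. After a deterministic normalization, it implies convergence for every fixed polynomial in the permutations and their inverses, with matrix coefficients. This includes adjacency and non-backtracking matrices of the associated regular graphs and graph lifts. For generalized Ewens measures, we also replace the analytic assumption of \cite{Francois} by a condition that is necessary and sufficient for a non-constant limit.

To our knowledge the result for general polynomials is new for uniform permutations too. In that case, Bordenave and Collins \cite{BC} proved strong convergence, extending Friedman's theorem \cite{Fri08}; another proof is in \cite{CGTV}. These results exclude outliers but do not give the law of the determinant. Linear eigenvalue statistics of the adjacency matrix were studied in \cite{DJPP}. Mohanty and Rajaraman \cite{MR} bounded the second moment of a non-backtracking determinant of random regular graphs, on a disk whose radius is optimal up to a constant factor. For Haar unitary matrices, Szeg\H o type limit theorems in several matrices are proved in \cite{JR,JRR}.

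Write $[n]=\{1,\dots,n\}$, and let $C_\ell(\sigma)$ be the number of cycles of length $\ell$ of $\sigma\in S_n$.

\begin{definition}[Generalized Ewens measure, \cite{BUV,NZ}]
Given positive numbers $\Theta=(\theta_\ell)_{\ell\geqslant1}$, set
\[
\prob_n^\Theta[\sigma]=\frac1{n!\,h_n^\Theta}\prod_{\ell=1}^n\theta_\ell^{C_\ell(\sigma)},\qquad\sigma\in S_n,
\]
where $h_n^\Theta$ makes the total mass equal to one, and $h_0^\Theta=1$.
\end{definition}

Throughout the paper, $d\geqslant1$ is fixed and, for each $n$, the permutations $\sigma_1,\dots,\sigma_d\in S_n$ are \emph{independent with conjugation invariant laws}. These laws need not be equal. Let $\F$ be the free group on $g_1,\dots,g_d$, with word length $|\cdot|$ and set of letters $\Gen=\{g_i^{\pm1}\}$. It acts on $[n]$ on the right by $x\cdot g_i=\sigma_i(x)$. For $w\in\F$, put
\[
P_w(x,y)=\mathbf 1_{y=x\cdot w},\qquad N_w=\Tr P_w .
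\]
A \emph{polynomial} is a finite sum $Q=\sum_wq_ww$ with $q_w\in M_m(\C)$ for some $m\geqslant1$. Its degree is the largest $|w|$ with $q_w\neq0$. We study the matrix
\[
Q_n=\sum_wq_w\otimes P_w .
\]
Note that $Q_1=\sum_wq_w$. The limit operator $Q_\infty$ acts on $\ell^2(\F;\C^m)$ with kernel $Q_\infty(x,y)=q_{x^{-1}y}$. The norm closure of the set of these operators is $M_m(C_r^*(\F))$. For $T$ in this algebra we write $T_w=T(1,w)$, and we use the trace $\tau(T)=\Tr T(1,1)$.

\section{Main result}

\subsection{Convergence of the characteristic polynomial}

For a domain $\Omega\subset\C$, let $\Hol(\Omega)$ be the space of holomorphic functions on $\Omega$ with the topology of local uniform convergence. Let $\D_\rho=\{|z|<\rho\}$ and $\D=\D_1$.

Let $\Omega_Q$ be the connected component of $0$ in $\{z:1-zQ_\infty\text{ is invertible}\}$. For $z\in\Omega_Q$, define
\begin{equation}\label{eq:pn}
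D(z)=\exp\Big(-\int_0^z\tau\big(Q_\infty(1-uQ_\infty)^{-1}\big)\,du\Big),\qquad
p_n(z)=p_n^Q(z)=\frac{\det(1-zQ_n)}{D(z)^n}.
\end{equation}
The value of $D(z)$ does not depend on the path chosen in $\Omega_Q$. Indeed, by the change of variable $u\mapsto1/u$, the integral over a closed path is $2\pi i$ times an integer combination of traces of Riesz idempotents of $Q_\infty$. Every idempotent of $M_m(C_r^*(\F))$ has an integer trace, by a theorem of Pimsner and Voiculescu \cite{PV}. Near the origin, $\log D(z)=-\sum_k\tau(Q_\infty^k)z^k/k$. In particular $D=1$ if $Q$ has no constant term and involves no inverse of a generator.

\begin{definition}[Stable short cycles]\label{def:stable}
The permutations have \emph{stable short cycles} if, for each $i$,
\begin{itemize}
\item[(C1)] $(C_\ell(\sigma_i))_{\ell\geqslant1}$ converges in finite dimensional distributions, as $n\to\infty$, to a sequence $(Y_{g_i,\ell})_{\ell\geqslant1}$ of integer valued random variables;
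\item[(C2)] for every $\eta>0$, the variables $\max_\ell\ed^{-\eta\ell}\ell\,C_\ell(\sigma_i)$, $n\geqslant1$, form a tight sequence.
\end{itemize}
\end{definition}

We now describe the limit. Consider the nontrivial elements of $\F$ that are not proper powers, modulo conjugation and inversion. Let $\mathcal P$ be a set of cyclically reduced representatives, containing $g_1,\dots,g_d$. Every nontrivial conjugacy class is uniquely of the form $c=[u^j]$ with $u\in\mathcal P$ and $j\in\mathbb Z\setminus\{0\}$. We put $|c|=|j||u|$. The letter $c$ always denotes a nontrivial class.

For $u\in\mathcal P$ with $|u|\geqslant2$, let $Y_{u,\ell}$ be a Poisson variable of mean $1/\ell$. We take all these variables and the $d$ sequences of (C1) to be independent. For $c=[u^j]$, set
\begin{equation}\label{eq:XL}
X_c=\sum_{\ell\mid j}\ell\,Y_{u,\ell},\qquad
T_k(c)=\sum_{w\in c}\Tr\big[(Q_\infty^k)_w\big],\qquad
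L_c(z)=\sum_{k\geqslant1}\frac{T_k(c)}kz^k .
\end{equation}
The last series converges near $0$, and we shall see that $L_c$ extends holomorphically to $\Omega_Q$.

\begin{theorem}[Convergence of the characteristic polynomial]\label{th:main}
Let $\sigma_1,\dots,\sigma_d$ be independent and conjugation invariant. The following are equivalent.
\begin{itemize}
\item[(a)] For each $i$, $\det(1-zP_{g_i})$ converges in law in $\Hol(\D)$.
\item[(b)] The permutations have stable short cycles.
\item[(c)] For every polynomial $Q$, $p_n^Q$ converges in law in $\Hol(\Omega_Q)$.
\end{itemize}
In that case the convergence is joint over any finite set of polynomials, and the limit of $p_n^Q$ is
\begin{equation}\label{eq:F}
F(z)=\frac{\det(1-zQ_1)}{D(z)}\,\ed^{-f(z)},\qquad
f(z)=\sum_{k\geqslant1}\sum_{|c|=k}(X_c-1)L_c(z).
\end{equation}
The series over $k$ converges almost surely in $\Hol(\Omega_Q)$.
\end{theorem}

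\begin{theorem}[Generalized Ewens permutations]\label{th:ewens}
Let $\sigma_i$ have law $\prob_n^{\Theta_i}$, where $\Theta_i=(\theta_{i,\ell})_{\ell\geqslant1}$. Assume that, for each $i$,
\begin{equation}\label{eq:ratio}
h_{n-1}^{\Theta_i}/h_n^{\Theta_i}\longrightarrow r_i\in(0,\infty).
\end{equation}
Then the statements of Theorem \ref{th:main} hold, and the $Y_{g_i,\ell}$ are independent Poisson variables of means $\theta_{i,\ell}r_i^\ell/\ell$. Moreover, for every polynomial $Q$, compact set $\K\subset\Omega_Q$ and $q\geqslant1$,
\[
\sup_n\E\Big[\sup_{\K}|p_n^Q|^q\Big]<\infty ,
\]
so that all joint moments of values of $p_n^Q$ and $\overline{p_n^Q}$ converge.

Conversely, if $\det(1-zP_{g_i})$ converges in law in $\Hol(\D)$ and the limit is not almost surely the constant $1$, then \eqref{eq:ratio} holds for this $i$.
\end{theorem}

\begin{corollary}[Sums]\label{cor:sum}
Let $A_n=P_{g_1}+\dots+P_{g_d}$ be a sum of independent generalized Ewens matrices satisfying \eqref{eq:ratio}. Then, in law in $\Hol(\D_{1/\sqrt d})$,
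\[
\det(1-zA_n)\longrightarrow(1-dz)\exp\Big(-\sum_{k\geqslant1}\frac{z^k}k\Big(\sum_{\ell\mid k}\ell\Lambda_\ell-d^k\Big)\Big),
\]
where the $\Lambda_\ell$ are independent Poisson variables of means $\frac1\ell\big(d^\ell-d+\sum_i\theta_{i,\ell}r_i^\ell\big)$. If $d\geqslant2$, the sequence is not tight in $\Hol(\D_\rho)$ for any $\rho>1/\sqrt d$.
\end{corollary}

The assumption of \cite[Theorem 2.2]{Francois} implies $h_n^\Theta\sim Cn^{\gamma-1}r^{-n}$ for some $C,\gamma,r>0$ \cite[Lemma 2.13]{NZ}, hence \eqref{eq:ratio}. That theorem is thus contained in the case $d=1$ of the corollary. The case $\theta_{i,\ell}=1$ is \cite[Theorem 2.2]{CLZ}. Ratio conditions of the form \eqref{eq:ratio} were used for cycle counts by Ercolani and Ueltschi \cite{EU}. They cover weights outside the logarithmic class, such as $\theta_\ell=\ell$.

\begin{remark}[Outliers]
Write $Q_n=Q_1\oplus Q_n^0$, where $Q_n^0$ acts on the orthogonal complement of the constant functions $[n]\to\C^m$. Multiplication by $p_1$ is a homeomorphism of $\Hol(\Omega_Q)$ onto a closed subspace. Under (b), it follows that $\det(1-zQ_n^0)/D(z)^{n-1}$ converges in law to $\ed^{-f}$, which has no zero. Hence, with probability tending to one, $Q_n^0$ has no eigenvalue whose inverse lies in a given compact subset of $\Omega_Q$. In Corollary \ref{cor:sum}, the second largest modulus of an eigenvalue is therefore at most $\sqrt d+o(1)$ in probability. For uniform permutations and self-adjoint $Q$ we recover the upper bounds of \cite{Fri08,BC}, which our proof does not use.
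\end{remark}

\subsection{Method of proof}

As in \cite{BCG,CLZ,Francois}, we prove tightness, then the convergence of traces, and we identify the limit. The main step is a second moment bound, proved in Section \ref{sec:tight}.

We first write $|p_n(z)|^2$ exactly as $\det(1-B)$, where $B$ is a non-backtracking matrix whose weights are square summable over $\F$. This uses Higman's linearization \cite{Higman} and a version of the Ihara--Bass formula \cite{Bass} weighted by Green functions of the tree, as in \cite{Anantharaman,BC}. We then expand the determinant over subgraphs, as is done in \cite{MR} for scalar weights.

Paths used at least twice in this expansion are controlled by square summability, but paths used once are not. The new ingredient is Lemma \ref{lem:cancel}. Conjugating a single permutation reconnects the paths used once at the vertices where they change generator, and the resulting signs cancel all terms with more than a bounded number of such vertices. This takes the place of the column exchange in \cite[Lemma 4.3]{CLZ} and needs only conjugation invariance. The remaining subgraphs are counted directly when their size is at most $\varepsilon n$. Larger ones are handled by Cauchy's estimate.

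\section{Proof of Theorem \ref{th:main}}

We use the following variant of \cite[Lemma 3.2]{BCG}; see also \cite{Shirai}.

\begin{lemma}\label{lem:criterion}
Let $\Omega$ be a domain containing $0$, and let $f_n,f_\infty$ be random elements of $\Hol(\Omega)$. Assume that $(f_n)$ is tight and that its Taylor coefficients at $0$ converge to those of $f_\infty$ in finite dimensional distributions. Then $f_n\to f_\infty$ in law. The same holds for finite tuples of functions.
\end{lemma}

\begin{proof}
The map sending a function to its Taylor coefficients is a continuous injection between Polish spaces, so it generates the Borel $\sigma$-algebra of $\Hol(\Omega)$. Thus every subsequential limit has the law of $f_\infty$.
\end{proof}

The next three results are proved in Sections \ref{sec:tight}, \ref{sec:traces} and \ref{sec:poisson}.

\begin{theorem}[Tightness]\label{th:tight}
Under \textup{(C2)}, the sequence $(p_n^Q)$ is tight in $\Hol(\Omega_Q)$ for every $Q$.
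\end{theorem}

\begin{theorem}[Convergence of traces]\label{th:traces}
Under \textup{(C1)}, $(N_w)_{w\neq1}$ converges to $(X_{[w]})_{w\neq1}$ in finite dimensional distributions.
\end{theorem}

\begin{theorem}[Poisson expression]\label{th:poisson}
Each $L_c$ extends holomorphically to $\Omega_Q$. Under \textup{(C1)} and \textup{(C2)}, the series $f$ in \eqref{eq:F} converges almost surely in $\Hol(\Omega_Q)$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:main}]
Assume (b). The number $N_w$ depends only on the class $c$ of $w$, and we denote it by $N_c$. Since $\Tr Q_n^k=n\tau(Q_\infty^k)+\sum_cT_k(c)N_c$, we have near the origin
\begin{equation}\label{eq:logp}
\log p_n(z)=-\sum_{k\geqslant1}\frac{z^k}k\sum_cT_k(c)N_c ,
\end{equation}
and each inner sum is finite. For $n=1$, all $N_c$ equal $1$. The function $F=p_1\ed^{-f}$ belongs to $\Hol(\Omega_Q)$ by Theorem \ref{th:poisson}, and it therefore satisfies \eqref{eq:logp} with $X_c$ in place of $N_c$. By Theorem \ref{th:traces}, the Taylor coefficients of $p_n$ converge to those of $F$, jointly for finitely many $Q$. Theorem \ref{th:tight} and Lemma \ref{lem:criterion} give (c) and \eqref{eq:F}.

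For $Q=g_i$ we have $\Omega_Q=\D$ and $D=1$, so (c) implies (a).

Assume (a), and let $p_n=\det(1-zP_{g_i})$. On $\D$,
\[
\log p_n(z)=-\sum_{k\geqslant1}\frac{z^k}k\sum_{\ell\mid k}\ell\,C_\ell(\sigma_i).
\]
Each $C_\ell(\sigma_i)$ is thus a fixed polynomial in the Taylor coefficients of $p_n$, which gives (C1). Carath\'eodory's inequality for the coefficients of a function with real part bounded above gives
\[
\ell\,C_\ell(\sigma_i)\leqslant2\ell\rho^{-\ell}\log\max_{|z|=\rho}|p_n(z)|,\qquad0<\rho<1 .
\]
Taking $\rho=\ed^{-\eta/2}$ gives (C2).
\end{proof}

\section{Tightness: proof of Theorem \ref{th:tight}}\label{sec:tight}

Write $(x)_a=x(x-1)\cdots(x-a+1)$. For $\eta>0$ and $K\geqslant1$, we say that $\mathrm H(\eta,K)$ holds if, for every $i$ and every finitely supported sequence $(a_\ell)$ of nonnegative integers,
\begin{equation}\label{eq:H}
\E\prod_\ell\ell^{a_\ell}\big(C_\ell(\sigma_i)\big)_{a_\ell}\leqslant\prod_\ell(K\ed^{\eta\ell})^{a_\ell}.
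\end{equation}

\begin{proposition}[Second moment control]\label{prop:second}
Let $Q$ be a polynomial and let $\K\subset\Omega_Q$ be compact. There is $\eta>0$ such that, for every $K\geqslant1$ and $n\geqslant1$, $\mathrm H(\eta,K)$ implies
\[
\sup_{z\in\K}\E|p_n^Q(z)|^2\leqslant C,
\]
where $C$ depends only on $d,Q,\K$ and $K$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{th:tight}]
Let $\K_0\subset\Omega_Q$ be compact, let $\K\subset\Omega_Q$ be a compact neighborhood of $\K_0$, and take $\eta$ from the proposition. Let $0<\varepsilon<1$. By (C2), there is $K$ such that the event
\[
\mathcal G_n=\{\ell\,C_\ell(\sigma_i)\leqslant K\ed^{\eta\ell}\text{ for all }i,\ell\}
\]
has probability at least $1-\varepsilon$ for every $n$. Given $\mathcal G_n$, the permutations are still independent and conjugation invariant, and they satisfy $\mathrm H(\eta,K)$. By the mean value inequality, $\sup_{\K_0}|p_n|^2\leqslant C\int_\K|p_n|^2$, so $\E[\sup_{\K_0}|p_n|^2\mid\mathcal G_n]$ is bounded. Hence $\sup_{\K_0}|p_n|$ is tight for every $\K_0$, and Montel's theorem concludes.
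\end{proof}

The \emph{Schreier graph} has vertex set $[n]$ and an edge of color $i$ from $x$ to $\sigma_i(x)$, for all $x$ and $i$. Each edge can be crossed in two directions, called \emph{darts}. The dart $e=(x,s)\in[n]\times\Gen$ starts at $x$, ends at $x\cdot s$ and has label $s$. Its reverse is $\bar e=(x\cdot s,s^{-1})$.

Let $(b_s)_{s\in\Gen}$ be matrices of size $M$. For a reduced word $w=s_1\cdots s_k$, put $b_w=b_{s_1}\cdots b_{s_k}$. The \emph{non-backtracking matrix} $B$ has $M\times M$ blocks indexed by darts: if $e$ has label $s$, then
\begin{equation}\label{eq:B}
B(e,e')=\begin{cases}b_s&\text{if $e'$ starts where $e$ ends and $e'\neq\bar e$,}\\0&\text{otherwise.}\end{cases}
\end{equation}
Proposition \ref{prop:second} follows at once from the next two statements, where $\|\cdot\|$ is the operator norm.

\begin{proposition}[Reduction]\label{prop:reduction}
Let $Q$ and $\K$ be as in Proposition \ref{prop:second}. There are $M,A$ and $\eta>0$ with the following property. For every $z\in\K$ there are deterministic matrices $b_s\in M_M(\C)$ such that
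\begin{equation}\label{eq:decay}
\sum_{w\in\F}\ed^{8\eta|w|}\|b_w\|^2\leqslant A,
\end{equation}
and such that $|p_n^Q(z)|^2=\det(1-B)$ for all $n$ and all permutations.
\end{proposition}

\begin{proposition}[Expected determinant]\label{prop:det}
Assume \eqref{eq:decay} and $\mathrm H(\eta,K)$, and write $\det(1-tB)=\sum_k(-t)^k\Delta_k$. Then $|\E\Delta_k|\leqslant C\ed^{-\eta k}$ for all $k$ and $n$, where $C$ depends only on $d,M,A,\eta,K$.
\end{proposition}

\subsection{Reduction to a non-backtracking matrix}

The first lemma is the classical decay estimate for inverses of band matrices \cite{DMS}.

\begin{lemma}\label{lem:band}
Let $R$ be a polynomial of degree at most $\delta$ with coefficients in $M_m(\C)$. Assume that $R_\infty$ is invertible and that $\|R_\infty^{\pm1}\|\leqslant C_0$. Then $\sum_w\ed^{\alpha|w|}\|(R_\infty^{-1})_w\|^2\leqslant C$, where $\alpha>0$ and $C$ depend only on $m,\delta,C_0$.
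\end{lemma}

\begin{proof}
We have $R_\infty^{-1}=\sum_{j\geqslant0}C_0^{-2}(1-C_0^{-2}R_\infty^*R_\infty)^jR_\infty^*$. The term of index $j$ has degree at most $(2j+1)\delta$ and norm at most $(1-C_0^{-4})^j$. Apply the inequality $\sum_w\|T_w\|^2\leqslant\tau(TT^*)\leqslant m\|T\|^2$ to the tails of this series. It shows that $\sum_{|w|>k}\|(R_\infty^{-1})_w\|^2$ decays exponentially in $k$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:reduction}]
\emph{Step 1: linearization.} Write $R=1-zQ=\sum_{|w|\leqslant\delta}r_ww$, with $\delta\geqslant1$ independent of $z$. Define a block matrix $\widehat R$ indexed by the words of length at most $\delta$. Its row of index $1$ is $(r_w)_w$. If $w=sw'$ is reduced, the row of index $w$ has the entry $1$ in column $w$, the entry $-s$ in column $w'$, and no other nonzero entry.

Let $U$ be obtained from $\widehat R$ by replacing the first row by $(1,0,\dots,0)$. It is triangular with unit diagonal, and the first column of $U^{-1}$ is $(w)_w$. Hence
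\[
\widehat R=\begin{pmatrix}1&*\\0&1\end{pmatrix}\begin{pmatrix}R&0\\0&1\end{pmatrix}U .
\]
By the form of the rows of $\widehat R$, the polynomial $H=\widehat R^*\widehat R$ has degree at most one. Write
\[
H=a_0-\sum_{s\in\Gen}a_ss,\qquad a_0,a_s\in M_M(\C).
\]
By compactness, $C_0^{-1}\leqslant H_\infty\leqslant C_0$ for some $C_0$ and all $z\in\K$. Moreover
\begin{equation}\label{eq:lin}
\det H_n=|\det(1-zQ_n)|^2,\qquad\tau(\log H_\infty)=2\log|D(z)| .
\end{equation}
The first identity follows from the factorization. For the second, we use the Fuglede--Kadison determinant $\Det T=\exp\tau(\log|T|)$. It is multiplicative on invertible elements, and $\frac{d}{dt}\log\Det T(t)=\Re\,\tau(T(t)^{-1}T'(t))$ along $C^1$ paths of invertible elements \cite{FK}. The derivative formula shows that triangular matrices with unit diagonal have determinant $1$. Applied along a path from $0$ to $z$, it gives $\Det R_\infty=|D(z)|$. This proves \eqref{eq:lin}.

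\emph{Step 2: the weights.} Let $\gamma=H_\infty^{-1}(1,1)$. Let $H^s$ be the compression of $H_\infty$ to the reduced words beginning with $s$, and let $\gamma_s=(H^s)^{-1}(s,s)$. These matrices lie between $C_0^{-1}$ and $C_0$. Set $b_s=a_s\gamma_s$. Removing the root of each tree and applying the Schur complement formula gives
\begin{equation}\label{eq:schur}
\gamma^{-1}=a_0-\sum_ta_t\gamma_ta_{t^{-1}},\qquad
\gamma_s^{-1}=a_0-\sum_{t\neq s^{-1}}a_t\gamma_ta_{t^{-1}} .
\end{equation}
If $y$ begins with $t$, the off-diagonal part of the same formula gives
\[
H_\infty^{-1}(1,y)=\gamma a_t(H^t)^{-1}(t,y),\qquad
(H^s)^{-1}(s,sy)=\gamma_sa_t(H^t)^{-1}(t,y)\quad(t\neq s^{-1}).
\]
By induction, $H_\infty^{-1}(1,w)=\gamma b_w$. Lemma \ref{lem:band} now yields \eqref{eq:decay}, with $A$ and $\eta$ independent of $z\in\K$.

\emph{Step 3: the determinant.} By \eqref{eq:schur}, $\gamma^{-1}=\gamma_s^{-1}-a_{s^{-1}}\gamma_{s^{-1}}a_s$. Therefore
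\begin{equation}\label{eq:rel}
1-b_{s^{-1}}b_s=\gamma^{-1}\gamma_s,\qquad(1-b_sb_{s^{-1}})a_s\gamma=b_s .
\end{equation}
Group the darts by label. Let $\beta$ be block diagonal with blocks $b_s\otimes P_s$, let $J$ exchange the blocks $s$ and $s^{-1}$, and let $\mathbf 1$ be the column of $2d$ identity blocks. Then $1-B=(1+\beta J)-\beta\mathbf 1\mathbf 1^{\top}$, and
\[
\det(1+\beta J)=\prod_{i=1}^d\det(\gamma^{-1}\gamma_{g_i})^n\neq0 .
\]
By \eqref{eq:rel}, the solution of $(1+\beta J)\xi=\beta\mathbf 1$ is
\[
\xi_s=a_s\gamma\otimes P_s-b_sa_{s^{-1}}\gamma\otimes1 .
\]
By \eqref{eq:schur}, $1-\sum_s\xi_s=H_n(\gamma\otimes1)$. Since $\det(1-\xi\mathbf 1^\top)=\det(1-\mathbf 1^\top\xi)$, we obtain
\begin{equation}\label{eq:ihara}
\det(1-B)=\kappa^n\det H_n,\qquad\kappa=\det\gamma\prod_{i=1}^d\det(\gamma^{-1}\gamma_{g_i})>0 .
\end{equation}

In view of \eqref{eq:lin}, it remains to prove that $\log\kappa=-\tau(\log H_\infty)$. Replace $H$ by $H+u$ in Steps 2 and 3. Both sides become real analytic functions of $u>-C_0^{-1}$, so it suffices to treat large $u$. Then $\|B\|\leqslant1/2$ and $\|H_n\|\leqslant u/2$ for all $n$ and all permutations. As $\F$ is residually finite, there is a sequence of finite actions along which $N_w$ eventually vanishes, for each $w\neq1$. Along this sequence, for each $j\geqslant1$, eventually $\Tr B^j=0$ and $\Tr H_n^j=n\tau(H_\infty^j)$. Expanding the logarithms gives
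\[
\tfrac1n\log|\det(1-B)|\to0,\qquad\tfrac1n\log\det(H_n+u)\to\tau(\log(H_\infty+u)),
\]
and the claim follows from \eqref{eq:ihara}.
\end{proof}

\subsection{Subgraph probabilities}

A \emph{pattern} is a tuple $\Gamma=(\Gamma_1,\dots,\Gamma_d)$ of partial injections of $[n]$. We view it as a graph with an edge of color $i$ from $x$ to $\Gamma_i(x)$, and without isolated vertices. Its darts are defined as above, and the degree of a vertex is the number of darts starting there. A \emph{cycle} is a connected subgraph with all degrees equal to two; a loop is a cycle. Let $|\Gamma|$, $v(\Gamma)$ and $\cy(\Gamma)$ be the numbers of edges, vertices and monochromatic cycles. We write $\Gamma\subset\sigma$ if each $\sigma_i$ extends $\Gamma_i$.

\begin{lemma}\label{lem:pattern}
Under $\mathrm H(\eta,K)$, every pattern satisfies
\[
\prob[\Gamma\subset\sigma]\leqslant n^{-|\Gamma|}K^{\cy(\Gamma)}\exp\big((\eta+2v(\Gamma)/n)|\Gamma|\big).
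\]
\end{lemma}

\begin{proof}
Suppose that $\Gamma_i$ has $v_i$ vertices, $k_i$ edges and $a_\ell$ cycles of length $\ell$. Its other components are $v_i-k_i$ paths. By conjugation invariance,
\begin{equation}\label{eq:emb}
(n)_{v_i}\,\prob[\Gamma_i\subset\sigma_i]=\E\,\#\{\text{embeddings of $\Gamma_i$ in the directed graph of $\sigma_i$}\}.
\end{equation}
An embedding is determined by the image of one vertex in each component. There are thus at most $n^{v_i-k_i}\prod_\ell\ell^{a_\ell}(C_\ell(\sigma_i))_{a_\ell}$ embeddings. For $v\leqslant n$ we also have
\[
\log\frac{(n)_v}{n^v}\geqslant n\int_0^{v/n}\log(1-x)\,dx\geqslant-\frac{v^2}n .
\]
We conclude by \eqref{eq:H}, independence, and the inequality $\sum_iv_i^2\leqslant2v(\Gamma)|\Gamma|$.
\end{proof}

\begin{lemma}\label{lem:expmom}
Let $\Phi_p=\max_{1\leqslant|w|\leqslant p}N_w$. Under $\mathrm H(\eta,K)$, for all $p\geqslant1$ and $\lambda>0$, the expectation $\E\,\ed^{\lambda\Phi_p}$ is bounded in terms of $d,p,\lambda,\eta,K$ only.
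\end{lemma}

\begin{proof}
Take a largest family of vertex-disjoint cycles of length at most $p$ in the Schreier graph, and let $\nu$ be its size. If $x\cdot w=x$ with $1\leqslant|w|\leqslant p$, the walk from $x$ reading $w$ is closed and does not backtrack. Its edges therefore contain a cycle, which must meet the family. So $x$ is within distance $p$ of one of at most $p\nu$ vertices, and $\Phi_p\leqslant p(2d+1)^p\nu$.

At most $(2dn)^\ell$ patterns are cycles of length $\ell$. Lemma \ref{lem:pattern} gives
\[
\prob[\nu\geqslant j]\leqslant\frac1{j!}\Big(K\sum_{\ell=1}^p(2d\,\ed^{\eta+2})^\ell\Big)^j ,
\]
which bounds all exponential moments of $\nu$.
\end{proof}

\subsection{Expansion of the determinant}

A \emph{configuration} is a pair $\omega=(\Gamma,\mu)$, where $\Gamma$ is a pattern and $\mu$ gives each dart of $\Gamma$ a multiplicity in $\{0,\dots,M\}$, with $\mu(e)+\mu(\bar e)\geqslant1$. Its size is $|\mu|=\sum_e\mu(e)$. Let $B^\Gamma$ be the matrix defined by \eqref{eq:B} on the darts of $\Gamma$. Set
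\[
W(\omega)=\sum_I\det B^\Gamma[I].
\]
Here $I$ ranges over the subsets of $\{\text{darts of }\Gamma\}\times[M]$ with exactly $\mu(e)$ elements above each dart $e$, and $B^\Gamma[I]$ is the principal submatrix. Since $\Delta_k$ is the sum of the principal minors of $B$ of order $k$,
\begin{equation}\label{eq:expansion}
\E\Delta_k=\sum_{\omega:\,|\mu|=k}\prob[\Gamma\subset\sigma]\,W(\omega).
\end{equation}

If a dart $e$ ends at a vertex of degree one, the rows of $B^\Gamma$ above $e$ and the columns above $\bar e$ vanish, so $W(\omega)=0$. Suppose now that all degrees are at least two, and call \emph{branch vertices} those of degree at least three. The edges of $\Gamma$ are partitioned into \emph{chains} of two kinds:
\begin{itemize}
\item paths between two branch vertices, possibly equal, whose interior vertices have degree two;
\item connected components that are cycles, regarded as closed paths based at their smallest vertex.
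\end{itemize}
Each chain has two orientations. An oriented chain $\pi$ reads a reduced word $w(\pi)$.

\begin{lemma}[Weights]\label{lem:weight}
If $W(\omega)\neq0$, then $\mu$ takes a constant value $\mu(\pi)$ on each oriented chain $\pi$, and
\[
|W(\omega)|\leqslant\prod_\pi\big(2dM\|b_{w(\pi)}\|\big)^{\mu(\pi)} .
\]
\end{lemma}

\begin{proof}
Attach a variable $x_e$ to each dart of $\Gamma$, and let $X=\operatorname{diag}(x_e)\otimes1_M$. Up to sign, $W(\omega)$ is the coefficient of $\prod_ex_e^{\mu(e)}$ in $\det(1-XB^\Gamma)$.

Let $\widetilde B$ be the block matrix indexed by oriented chains, with $\widetilde B(\pi,\pi')=b_{w(\pi)}$ if $\pi'$ can follow $\pi$ without backtracking, and $0$ otherwise. Let $\widetilde X=\operatorname{diag}(\prod_{e\in\pi}x_e)\otimes1_M$. Then
\[
\det(1-XB^\Gamma)=\det(1-\widetilde X\widetilde B).
\]
Indeed, minus the formal logarithm of either side is a sum over closed non-backtracking walks up to rotation. Each walk contributes the trace of the product of its weights, divided by the order of its group of rotational symmetries. The two sums agree because such a walk is a cyclic concatenation of oriented chains, in a unique way.

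This proves the first assertion. It also expresses $\pm W(\omega)$ as a sum of $\prod_\pi\binom M{\mu(\pi)}$ principal minors of $\widetilde B$, each with $\mu(\pi)$ rows above $\pi$. Such a row has Euclidean norm at most $\sqrt{2d}\,\|b_{w(\pi)}\|$. Hadamard's inequality gives the bound.
\end{proof}

Let $s,t\in\Gen$ be letters of different colors, and let $\omega$ be any configuration. Let $U_{s,t}(\omega)$ be the set of vertices $x$ of degree two at which a dart $e_x$ of label $s$ ends and a dart $e'_x$ of label $t$ starts, with
\[
\mu(e_x)=\mu(e'_x)=1,\qquad\mu(\bar e_x)=\mu(\bar e'_x)=0 .
\]

\begin{lemma}[Cancellation]\label{lem:cancel}
The sum \eqref{eq:expansion} is unchanged if it is restricted to the configurations with $|U_{s,t}(\omega)|\leqslant M$ for all $s,t$.
\end{lemma}

\begin{proof}
Group the configurations of size $k$ according to the family of sets $(U_{s,t}(\omega))_{s,t}$. Consider a group in which one of these sets, say $U=U_{s,t}$, has more than $M$ elements. Let $i$ be the color of $t$.

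For a permutation $\rho$ of $U$, extended by the identity to $[n]$, define $\rho\omega$ by replacing $\Gamma_i$ with $\rho\Gamma_i\rho^{-1}$ and carrying the multiplicities along. The other colors are unchanged. At $x\in U$, the only edge of color $i$ is that of $e'_x$, and its other endpoint is not in $U$. The operation thus detaches the start of $e'_x$ from $x$ and attaches it to $\rho(x)$.

At every vertex, the labels and multiplicities of incoming and outgoing darts are preserved. Hence $\omega\mapsto\rho\omega$ is a bijection of the group under consideration. It preserves $\prob[\Gamma\subset\sigma]$, by independence and conjugation invariance. Averaging over $\rho$, it suffices to prove that $\sum_\rho W(\rho\omega)=0$.

Identify the darts of $\rho\omega$ with those of $\omega$, and fix a set $I$ in the definition of $W$. Let $(e_x,\alpha_x)$ and $(e'_x,\alpha'_x)$ be its unique elements above $e_x$ and $e'_x$. In the minor associated with $\rho\omega$ and $I$, the row $(e_x,\alpha_x)$ has at most one nonzero entry. It lies in the column $(e'_y,\alpha'_y)$ with $y=\rho^{-1}(x)$, and it equals $b_s(\alpha_x,\alpha'_y)$. All other rows belong to darts ending outside $U$ and do not depend on $\rho$. By Laplace expansion, the minor equals
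\[
\kappa_I\,\sgn(\rho)\prod_{x\in U}b_s(\alpha_x,\alpha'_{\rho^{-1}(x)}),
\]
with $\kappa_I$ independent of $\rho$. The sum over $\rho$ is $\kappa_I\det\big(b_s(\alpha_x,\alpha'_y)\big)_{x,y\in U}$. Since $|U|>M$, two of the indices $\alpha_x$ coincide, and this determinant vanishes.
\end{proof}

\subsection{Proof of Proposition \ref{prop:det}}

In this subsection, constants depend only on $d,M,A,\eta,K$. The number $0<\varepsilon\leqslant\min(1,\eta/2)$ is chosen below.

\smallskip
\emph{Coefficients with $k\leqslant\varepsilon n$.} Consider a configuration of size $k$ that is retained in Lemma \ref{lem:cancel} and has $W(\omega)\neq0$. Orient each chain arbitrarily. Record its \emph{type} $(w,a,a')$, made of its word and its multiplicities in the two directions. Then $w\neq1$, $0\leqslant a,a'\leqslant M$, and one of the following holds:
\begin{itemize}
\item $a+a'\geqslant2$;
\item $a+a'=1$, and $w$ has at most $4d^2M$ pairs of consecutive distinct letters.
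\end{itemize}
Indeed, consecutive distinct letters of a reduced word have different colors, so when $a+a'=1$ each such pair gives a vertex in some $U_{s,t}$. Call these types admissible.

Put $y_w=2dM\ed^{3\eta|w|}\|b_w\|$. By \eqref{eq:decay}, $\sum_wy_w^2\leqslant C$ and $y_w\leqslant C\ed^{-\eta|w|}$. It follows that there is a constant $\Sigma$ with
\begin{equation}\label{eq:Sigma}
K\sum_{(w,a,a')\text{ admissible}}y_w^a\,y_{w^{-1}}^{a'}\leqslant\Sigma .
\end{equation}
To see this, bound the terms with $a+a'\geqslant2$ by $C(y_w^2+y_{w^{-1}}^2)$. For $a+a'=1$, use that the number of allowed words of length $\ell$ grows at most polynomially in $\ell$.

All degrees are at least two, so $v(\Gamma)\leqslant|\Gamma|\leqslant k\leqslant\eta n/2$. The monochromatic cycles are edge-disjoint unions of chains, so $\cy(\Gamma)$ is at most the number of chains. Finally, $k$ is the sum of $(a+a')|w|$ over the chains. Lemmas \ref{lem:pattern} and \ref{lem:weight} give
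\[
\ed^{\eta k}\,\prob[\Gamma\subset\sigma]\,|W(\omega)|\leqslant\prod_{\text{chains}}Kn^{-|w|}y_w^a\,y_{w^{-1}}^{a'} .
\]

Suppose that $\Gamma$ has $V$ branch vertices, $E$ chains between them, and $j$ components that are cycles. Then $3V\leqslant2E$ and $E\leqslant\varepsilon n$. There are at most $n^V/V!$ choices for the set of branch vertices. A chain between them is determined by its type, its two endpoints and its $|w|-1$ interior vertices. By \eqref{eq:Sigma}, these choices have total weight at most $V^2\Sigma/n$. A cycle is determined by its type and its $|w|$ vertices, with total weight at most $\Sigma$. The chains are distinct and unordered, so
\[
\ed^{\eta k}|\E\Delta_k|\leqslant\sum_{j\geqslant0}\frac{\Sigma^j}{j!}\sum_{0\leqslant3V/2\leqslant E\leqslant\varepsilon n}\frac{n^V}{V!}\,\frac{(V^2\Sigma/n)^E}{E!}.
\]
The term $V=E=0$ of the inner sum is $1$. For $E\geqslant1$, we use $V\leqslant E$, $E^E/E!\leqslant\ed^E$, $E^V/V!\leqslant\ed^E$ and $E-V\geqslant E/3$ to get
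\[
\frac{n^V}{V!}\,\frac{(V^2\Sigma/n)^E}{E!}\leqslant(\ed^2\Sigma)^E\Big(\frac En\Big)^{E-V}\leqslant(\ed^2\Sigma\,\varepsilon^{1/3})^E .
\]
Fix $\varepsilon$ so that $\ed^2\Sigma\,\varepsilon^{1/3}\leqslant1/2$. Then $\ed^{\eta k}|\E\Delta_k|\leqslant\ed^\Sigma\sum_{E\geqslant0}(E+1)2^{-E}=4\ed^\Sigma$.

\smallskip
\emph{Coefficients with $k>\varepsilon n$.} For every $x\in\C$ and every integer $q\geqslant2$,
\begin{equation}\label{eq:weier}
\log|1-x|\leqslant-\Re\sum_{j=1}^{q-1}\frac{x^j}j+q|x|^q .
\end{equation}
For $|x|\leqslant1$, this follows from the estimate $|(1-x)\exp(\sum_{j<q}x^j/j)-1|\leqslant|x|^q$ for Weierstrass factors \cite[Lemma 15.8]{Rudin}. For $|x|\geqslant1$, each of $\log|1-x|$ and $|x|^j/j$ is at most $|x|^q$.

Apply \eqref{eq:weier} with $q=2p$ to the eigenvalues of $tB$. The eigenvalues $\lambda$ of $B$ satisfy Schur's inequality $\sum|\lambda|^{2p}\leqslant\|B^p\|_{\mathrm{HS}}^2$, so
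\[
\log|\det(1-tB)|\leqslant\sum_{j=1}^{2p-1}|t|^j|\Tr B^j|+2p|t|^{2p}\|B^p\|_{\mathrm{HS}}^2 .
\]
The trace of $B^j$ is the sum of $\Tr(b_w)N_w$ over the cyclically reduced words of length $j$. The block of $B^p$ between the labels $s$ and $s'$ is $\sum_wb_w\otimes P_w$, over the reduced words of length $p$ that begin with $s$ and do not end with the inverse of $s'$. In its squared Hilbert--Schmidt norm, a pair $w,w'$ contributes $\Tr(b_wb_{w'}^*)N_{w(w')^{-1}}$. We separate the pairs with $w=w'$ and use \eqref{eq:decay}. For $|t|=\ed^{2\eta}$ this gives
\[
\log|\det(1-tB)|\leqslant4pdMA\,\ed^{-4\eta p}\,n+C(p)\Phi_{2p}.
\]
Fix $p$ with $4pdMA\,\ed^{-4\eta p}\leqslant\eta\varepsilon$. Cauchy's estimate and Lemma \ref{lem:expmom} give, for $k>\varepsilon n$,
\[
\E|\Delta_k|\leqslant\ed^{-2\eta k+\eta\varepsilon n}\,\E\,\ed^{C(p)\Phi_{2p}}\leqslant C\ed^{-\eta k}.
\]
This proves Proposition \ref{prop:det}, and with it Proposition \ref{prop:second}. \qed

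\section{Convergence of traces: proof of Theorem \ref{th:traces}}\label{sec:traces}

For uniform permutations, the result is due to Nica \cite{Nica} for one word; see \cite{PZ} for several words. Kammoun and Ma\"ida \cite{KM} treated one word in conjugation invariant permutations. We need the joint law with the cycle counts of the generators, so we give the standard counting argument.

By Skorokhod's theorem, we may couple the cycle types for different $n$ so that the cycle counts converge almost surely. Given the cycle types, the $\sigma_i$ are independent and uniform in their conjugacy classes. By dominated convergence, it is enough to treat deterministic cycle types for which each $C_\ell(\sigma_i)$ is eventually constant in $n$.

In this setting, \eqref{eq:emb} shows that a fixed pattern satisfies $\prob[\Gamma\subset\sigma]=O(n^{-|\Gamma|})$. If $\cy(\Gamma)=0$, then $\prob[\Gamma\subset\sigma]\sim n^{-|\Gamma|}$. Indeed, when the paths of $\Gamma_i$ are embedded one after the other, only $O(1)$ starting points are forbidden at each step.

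By the first estimate, with probability tending to one, no subgraph of the Schreier graph of a given bounded size has more edges than vertices. For $u\in\mathcal P$, let $Z_{u,\ell}$ be the number of cycles that read $u^\ell$ from some vertex in some direction. Thus $Z_{g_i,\ell}=C_\ell(\sigma_i)$. Such a cycle reads $u^\ell$ from exactly $\ell$ of its vertices and has $\ell$ automorphisms, since $u$ is neither a proper power nor conjugate to its inverse.

A closed walk reading $u^j$, with $j\geqslant1$, covers a connected subgraph with all degrees at least two. If this subgraph has no more edges than vertices, it is a cycle, and it reads $u^\ell$ for some $\ell\mid j$. Hence, with probability tending to one,
\begin{equation}\label{eq:NZ}
N_{u^j}=N_{u^{-j}}=\sum_{\ell\mid j}\ell\,Z_{u,\ell}.
\end{equation}

Consider a joint factorial moment $\E\prod(Z_{u,\ell})_{a_{u,\ell}}$ involving only words with $|u|\geqslant2$. It counts ordered tuples of distinct cycles. If two of the cycles meet, the union of the tuple has more edges than vertices, and such tuples contribute $O(1/n)$. A disjoint union of these cycles has no monochromatic cycle, so its expected number of embeddings tends to $1$. Dividing by the automorphisms of each cycle, the factorial moment tends to $\prod\ell^{-a_{u,\ell}}$. These $Z_{u,\ell}$ therefore converge to independent Poisson variables of means $1/\ell$, and \eqref{eq:NZ} ends the proof. \qed

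\section{Poisson expression: proof of Theorem \ref{th:poisson}}\label{sec:poisson}

We first continue $L_c$ by expressing it through finitely many entries of the resolvent. Proper powers are then handled by cutting the word, in the spirit of \cite{Fri03,CGTV}.

\begin{lemma}\label{lem:L}
Each $L_c$ extends holomorphically to $\Omega_Q$. For every compact set $\K\subset\Omega_Q$ there are $\alpha>0$ and $C$ such that, for $z\in\K$,
\begin{equation}\label{eq:Lbounds}
\sum_c\ed^{\alpha|c|}|L_c(z)|^2\leqslant C,\qquad
\sum_{c=[u^j],\ |j|\geqslant2}\ed^{\alpha|c|}|L_c(z)|\leqslant C .
\end{equation}
\end{lemma}

\begin{proof}
Let $\delta\geqslant1$ bound the degree of $Q$, and let $G=(1-zQ_\infty)^{-1}$. The group $\F$ acts by left multiplication on its Cayley tree, whose edges are the pairs $\{x,xs\}$. An element $w\in c$ translates a line, its axis, by the distance $|c|$. Let $\phi(v,w)$ be the number of edges of the geodesic from $1$ to $v$ that lie on this axis, counted with a minus sign if they are crossed against the translation.

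Suppose that $w=v_1\cdots v_k$, and put $w_j=v_j\cdots v_kv_1\cdots v_{j-1}$. The path from $1$ to $w$ through the partial products has total signed displacement $|c|$ along the axis. Translating its $j$-th piece back to the origin gives $\sum_j\phi(v_j,w_j)=|c|$. Insert this identity in
\[
T_k(c)=\sum_{v_1\cdots v_k\in c}\Tr(q_{v_1}\cdots q_{v_k}).
\]
By cyclicity of the trace, the $k$ resulting sums are equal. Summing over $k$, we get for small $z$
\begin{equation}\label{eq:Lformula}
L_c(z)=\frac z{|c|}\sum_{w\in c}\sum_{|v|\leqslant\delta}\phi(v,w)\Tr\big(q_vG_{v^{-1}w}\big).
\end{equation}
If $\phi(v,w)\neq0$, the axis is at distance less than $\delta$ from $1$, so $w=xw_0x^{-1}$ with $|x|<\delta$ and $w_0$ cyclically reduced. The class $c$ contains at most $|c|$ cyclically reduced words. Hence the sum \eqref{eq:Lformula} is finite, and it extends $L_c$ to $\Omega_Q$.

Put $\psi(w)=\max_{|x|,|y|\leqslant2\delta}\|G_{xwy}\|$. By \eqref{eq:Lformula} and Lemma \ref{lem:band}, there is $\alpha>0$ such that, uniformly on $\K$,
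\begin{equation}\label{eq:psi}
|L_c(z)|\leqslant C\max_{w\in c,\ |w|=|c|}\psi(w),\qquad\sum_w\ed^{2\alpha|w|}\psi(w)^2\leqslant C .
\end{equation}
The first bound in \eqref{eq:Lbounds} follows.

We claim that $\psi(w)\leqslant C\psi(w')\psi(w'')$ if $w=w'w''$ without cancellation and $|w'|,|w''|>2\delta$. Let $\chi$ be the coordinate projection onto the reduced words beginning with $w'$. For $|x|,|y|\leqslant2\delta$, the word $wy$ begins with $w'$ and $x^{-1}$ does not. Therefore
\[
G_{xwy}=G(x^{-1},wy)=[G,\chi](x^{-1},wy)=z\big(G[Q_\infty,\chi]G\big)(x^{-1},wy).
\]
The kernel of $[Q_\infty,\chi]$ is supported on the pairs $(w'a,w'b)$ with $|a|,|b|\leqslant\delta$. Thus $\|G_{xwy}\|\leqslant C\sum_{|a|,|b|\leqslant\delta}\|G_{xw'a}\|\,\|G_{b^{-1}w''y}\|$, which proves the claim.

Now let $w=u^j$, where $u$ is cyclically reduced and not a proper power, $j\geqslant2$ and $|w|>6\delta$. With $w'=u^{\lfloor j/2\rfloor}$ and $w''=u^{\lceil j/2\rceil}$, the claim gives
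\[
\ed^{\alpha|w|}\psi(w)\leqslant C\big(\ed^{2\alpha|w'|}\psi(w')^2+\ed^{2\alpha|w''|}\psi(w'')^2\big).
\]
By uniqueness of roots in $\F$, an element occurs at most twice as $w'$ and at most twice as $w''$. We sum over $w$ and use \eqref{eq:psi}. The finitely many words with $|w|\leqslant6\delta$ contribute a bounded amount, and the second bound follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:poisson}]
By the mean value inequality, it suffices to prove almost sure convergence in $L^1(\K)$ for each set $\K$ of a compact exhaustion of $\Omega_Q$. Split the classes $c=[u^j]$ into three families.

There are $2d$ classes of each length with $|u|=1$. Passing to the limit in (C2) shows that they satisfy $X_c=O(\ed^{\alpha|c|/4})$ almost surely. Since $|L_c|\leqslant C\ed^{-\alpha|c|/2}$ on $\K$, their series converges.

If $|u|\geqslant2$ and $|j|\geqslant2$, then $\E|X_c-1|\leqslant|c|+1$. By the second bound in \eqref{eq:Lbounds}, the expected $L^1(\K)$ norms of these terms are summable.

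The remaining classes of length $k\geqslant2$ contribute
\[
\sum_{u\in\mathcal P,\ |u|=k}(Y_{u,1}-1)\big(L_{[u]}(z)+L_{[u^{-1}]}(z)\big).
\]
The variables $Y_{u,1}-1$ are independent and centered, with variance one. By the first bound in \eqref{eq:Lbounds}, this sum has second moment at most $C\ed^{-\alpha k}$ on $\K$. Its expected $L^1(\K)$ norm is thus summable in $k$.
\end{proof}

\section{Generalized Ewens permutations and their sums}

\begin{proof}[Proof of Theorem \ref{th:ewens}]
We drop the index $i$ and write $h_n=h_n^\Theta$. Let $(a_\ell)$ be finitely supported and put $k=\sum_\ell\ell a_\ell$. Choosing the marked cycles first and then a permutation of the other points gives the standard identity
\begin{equation}\label{eq:fact}
\E\prod_\ell\ell^{a_\ell}(C_\ell)_{a_\ell}=\frac{h_{n-k}}{h_n}\prod_\ell\theta_\ell^{a_\ell}\qquad(k\leqslant n).
\end{equation}
The left side vanishes for $k>n$. Under \eqref{eq:ratio}, the right side tends to $\prod_\ell(\theta_\ell r^\ell)^{a_\ell}$. This is (C1), with the stated Poisson limits.

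Fix $\eta>0$. All but finitely many ratios $h_{j-1}/h_j$ lie between $r\ed^{-\eta/3}$ and $r\ed^{\eta/3}$. Counting only the $\ell$-cycles in $S_\ell$ shows that $\theta_\ell\leqslant\ell h_\ell$. Hence there is $K_1\geqslant1$ such that, for all $k\leqslant n$ and all $\ell$,
\begin{equation}\label{eq:subexp}
h_{n-k}/h_n\leqslant K_1r^k\ed^{\eta k/3},\qquad\theta_\ell\leqslant K_1r^{-\ell}\ed^{2\eta\ell/3}.
\end{equation}
By \eqref{eq:fact}, for every $\eta>0$ there is $K$ such that $\mathrm H(\eta,K)$ holds for all $n$. In particular $\E\sum_\ell\ed^{-2\eta\ell}\ell\,C_\ell$ is bounded, which gives (C2).

For an integer $q\geqslant1$, the direct sum of $q$ copies of $Q$ has the same domain $\Omega_Q$, and its normalized characteristic polynomial is $(p_n^Q)^q$. Proposition \ref{prop:second} applies to it without conditioning. With the mean value inequality, this gives the moment bounds. Joint moments converge by uniform integrability.

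For the converse, convergence in $\Hol(\D)$ implies that $C_1$ converges in law to some $Y$. Choose $j$ with $\prob[Y=j]>0$. Removing a marked fixed point gives
\[
(j+1)\,\prob_n^\Theta[C_1=j+1]=\theta_1\frac{h_{n-1}}{h_n}\,\prob_{n-1}^\Theta[C_1=j].
\]
Thus $h_{n-1}/h_n$ converges to some $r\in[0,\infty)$. If $r=0$, then \eqref{eq:fact} gives $\E C_\ell\to0$ for every $\ell$, and the limit function is almost surely $1$. This was excluded.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sum}]
Take $Q=g_1+\dots+g_d$, so that $D=1$ and $Q_1=d$. Haagerup's inequality \cite{Haagerup} states that $\|R_\infty\|\leqslant(k+1)(\sum_w|r_w|^2)^{1/2}$ for a scalar polynomial $R=\sum_{|w|=k}r_ww$. It gives $\|Q_\infty^k\|\leqslant(k+1)d^{k/2}$, so $\D_{1/\sqrt d}\subset\Omega_Q$.

Call a word positive if it contains no inverse of a generator, and choose the representatives in $\mathcal P$ positive whenever possible. On $\D_{1/\sqrt d}$ we have $f(z)=\sum_k\xi_kz^k/k$, where $\xi_k$ is the sum of $X_{[w]}-1$ over the $d^k$ positive words of length $k$. If $u$ is positive and $j\geqslant1$, the class $[u^j]$ contains $|u|$ positive words. Therefore
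\[
\xi_k=\sum_{\ell\mid k}\ell\Lambda_\ell-d^k,\qquad
\Lambda_\ell=\sum_{\substack{u\in\mathcal P\text{ positive}\\|u|\text{ divides }\ell}}Y_{u,\ell/|u|}.
\]
The $\Lambda_\ell$ are independent Poisson variables. The generators contribute $\sum_i\theta_{i,\ell}r_i^\ell/\ell$ to the mean. The other words contribute $\sum_u|u|/\ell=(d^\ell-d)/\ell$, since $\sum_u|u|$ counts the positive words of length $\ell$ that use at least two letters. This proves the convergence.

Let $d\geqslant2$, and suppose that the sequence is tight in $\Hol(\D_\rho)$ with $\rho>1/\sqrt d$. Then $\ed^{-f}$ almost surely extends holomorphically to $\D_\rho$. On a disk of radius $\rho'\in(1/\sqrt d,\rho)$, it is the exponential of a holomorphic function times finitely many factors $1-\lambda z$. These satisfy $|\lambda|\leqslant\sqrt d$, because $\ed^{-f}$ has no zero in $\D_{1/\sqrt d}$. Taking logarithms gives $\xi_k=O(d^{k/2})$ almost surely.

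On the other hand, $\xi_k=\Lambda_1+k\Lambda_k-d^k$ for prime $k$, and $k\,\E\Lambda_k=d^k+o(d^{k/2})$ by \eqref{eq:subexp}. By the central limit theorem for Poisson variables, $\xi_k/\sqrt{kd^k}$ converges in law to a standard Gaussian along the primes. This is a contradiction.
\end{proof}

\end{document}
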